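# The cost of a common population in mediation analysis: optimal rates for doubly trimmed controlled effects, with application to equally immunogenic vaccines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled effects describe the risk of disease when a post-vaccination immune marker is set to a chosen level. Participants with prior immunity cannot reach every level. He and Zhang (2026) therefore compare two interventions among participants whose conditional marker density exceeds a threshold under both, and give root-$n$ inference for a smoothed version of this doubly trimmed contrast. We determine what is possible without smoothing. We assume $d\ge2$ continuous baseline variables with a positive Lipschitz density, nuisance functions of known Hölder order $\beta>1$, and marker densities that cross the threshold with nonzero slope in the baseline marker. The minimax error then has exact order $(\log n)^{-1}(\log n/n)^{\beta/(2\beta+d+1)}$. For $\beta>d$, each singly trimmed risk can be estimated at the polynomially faster rate $n^{-\beta/(2\beta+2)}$. The lower bound holds near every interior law at which the two trimming sets agree around a boundary point whose efficacy differs from the overall efficacy. If the sets agree everywhere and $\beta>d$, the best honest confidence interval has expected length of order $n^{-2\beta/(4\beta+d+3)}$ at such a law. Rounding the corner of the trimming rule restores the faster rate when $\beta>d$ and the rounded rule meets the same slope condition.

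## 1 Introduction

### 1.1 Immune correlates; controlled effects; trimming

An immune marker that predicts protection can spare vaccine developers a new efficacy trial. The controlled effects approach of Gilbert et al. (2023) assesses a marker through the risk that would follow from fixing both the vaccine and the marker level. This risk is identified only for participants who could have reached that level. The restriction matters in booster trials, because a titer rarely ends below its baseline value.

A familiar response to limited overlap is to trim participants with small propensity scores (Crump et al., 2009). Yang and Ding (2018) smoothed the trimming indicator, and Branson et al. (2023) developed efficient estimation of smoothed trimmed means for a continuous exposure.

He and Zhang (2026) brought these ideas to immune correlates. They observed that two trimmed risks refer to different people, so their ratio is not a causal contrast. Their trimmed weighted controlled relative vaccine efficacy (TWCRVE) evaluates both risks on the intersection of the two trimming sets. Their root-$n$ theory concerns a smoothed version, with the smoothing parameters held fixed.

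### 1.2 Removing the smoothing from the doubly trimmed estimand

For one trimming set, smoothing can be removed at a modest price. Qiao (2021) and Chen and Gao (2025) showed that, given enough smoothness, integrals determined by a regular level set can be estimated at rates that do not involve the ambient dimension. Closest to our setting, Verdinelli and Wasserman (2026, Theorem 1) treat a continuous exposure with one hard threshold on its conditional density. For integer smoothness $\beta>d$, their central limit theorem has a rate exponent arbitrarily close to $\beta/(2\beta+2)$.

In this article, we show that this rate does not extend to double trimming, even when each set is regular. We find the exact minimax rate for TWCRVE and the optimal length of confidence intervals when the sets coincide. Coincidence is a natural case: it occurs when two vaccines with the same conditional marker distribution are compared at the same marker level. Nondifferentiability is known to rule out regular estimators (Hirano and Porter, 2012). Here it also changes the exponent of the attainable rate.

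The main observation is that double trimming contains an $L_1$ distance between two unknown boundaries. We can therefore use the moment matching and polynomial approximation methods of Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). Our estimator combines several bandwidths and truncates by total resolution, as in the sparse grids of Smolyak (1963). The interval results use random-sign mixtures (Ingster and Suslina, 2003), the testing argument of Low (1997), and an estimated radius in the spirit of Robins and van der Vaart (2006).

Section 2 defines the estimands and the model. Section 3 states the results, Section 4 gives an example, and Section 5 discusses their scope. Proofs are in the Supplemental Materials.

## 2 Notation and estimand

### 2.1 Trimmed controlled risk and relative vaccine efficacy

We observe $n$ independent copies of $(W,A,S,Y)$. The baseline vector $W=(B,X)$ consists of a scalar marker $B$ and covariates $X$. It has density $p$ on $\mathcal W=[0,1]^d$, where $d\ge2$. The vaccine $A$ is Bernoulli$(1/2)$ and independent of $W$. The peak marker $S$ has conditional density $\pi(s\mid a,w)$, which may vanish on large sets. The endpoint $Y$ is binary, with conditional mean $r(a,s,w)\in[0,1]$. Under consistency and sequential ignorability, $r$ is the conditional controlled risk wherever $\pi>0$.

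Fix $t>0$ and two distinct interventions $(a_0,s_0)$ and $(a_1,s_1)$. For $j=0,1$, put
$$
\pi_j(w)=\pi(s_j\mid a_j,w),\quad r_j(w)=r(a_j,s_j,w),\quad \Omega_j=\{\pi_j>t\},\quad \tau_j(\mathcal E)=\int_{\mathcal E}r_j\,p .
$$
With $\Omega=\Omega_0\cap\Omega_1$, the unsmoothed estimands of He and Zhang (2026) are
$$
\mathrm{TWCR}(a_j,s_j)=\frac{\tau_j(\Omega_j)}{P(W\in\Omega_j)},\qquad 
\delta(P):=\mathrm{TWCRVE}(a_1,a_0,s_1,s_0)=1-\frac{\tau_1(\Omega)}{\tau_0(\Omega)} .
$$

We also consider a rounded rule. For fixed $0<\epsilon\le t$, let
$$
G_\epsilon(y_0,y_1)=\tfrac12\Big\{y_0+y_1+\epsilon-\sqrt{(y_0-y_1)^2+\epsilon^2}\Big\}-t .
$$
Set $\Omega^\epsilon=\{G_\epsilon(\pi_0,\pi_1)>0\}$ and $\delta_\epsilon=1-\tau_1(\Omega^\epsilon)/\tau_0(\Omega^\epsilon)$. The function $G_\epsilon$ increases in each argument, satisfies $G_\epsilon(y,y)=y-t$, and exceeds $\min(y_0,y_1)-t$ by an amount in $[0,\epsilon/2]$. Hence
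$$
\Omega\subseteq\Omega^\epsilon\subseteq(\Omega_0\cup\Omega_1)\cap\{\min(\pi_0,\pi_1)>t-\epsilon/2\}.
$$
Thus $\delta_\epsilon$ is also an identified contrast on one population, and it equals $\delta$ when $\Omega_0=\Omega_1$. Taking $\epsilon=t$ gives the harmonic rule $1/\pi_0+1/\pi_1<2/t$, of the form used by Crump et al. (2009) and Yang et al. (2016).

### 2.2 Regularity conditions

Fix $\beta>1$, $L>1$ and $\kappa>0$, and let $\underline\beta$ be the largest integer strictly below $\beta$. The $\beta$-Hölder norm is the maximum of the supremum norms of all derivatives of order at most $\underline\beta$ and the $(\beta-\underline\beta)$-Hölder constants of those of order $\underline\beta$. Call a $C^1$ function $g$ on $\mathcal W$ *regular* if
$$
|g(b,x)|\le\kappa\quad\Longrightarrow\quad 0<b<1\ \text{ and }\ |\partial_bg(b,x)|\ge\kappa .
$$
The model $\mathcal P$ consists of the laws satisfying the following conditions.

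- **(A1)** The density $p$ is $L$-Lipschitz, and $1/L\le p\le L$.
- **(A2)** For $j=0,1$, the functions $\pi(s\mid a_j,w)$ and $r(a_j,s,w)$ have $\beta$-Hölder norm at most $L$ on $[s_j-\kappa,s_j+\kappa]\times\mathcal W$.
- **(A3)** Both $g_0=\pi_0-t$ and $g_1=\pi_1-t$ are regular.
- **(A4)** $\tau_0(\Omega)\ge\kappa$.

The functions $p$, $\pi$ and $r$ are unknown. Procedures may depend on $\beta$, $L$ and $\kappa$.

### 2.3 Contact laws and their interpretation

We call $P^*\in\mathcal P$ a *contact law* if the following hold.

- **(C1)** It is interior to the model: the norm bounds in (A2), the slope bounds in (A3) and the bound in (A4) are strict.
- **(C2)** There is an interior point $w^*$ of $\mathcal W$ with $\pi_0(w^*)=\pi_1(w^*)=t$, and $\Omega_0$ and $\Omega_1$ agree in a neighborhood of $w^*$.
- **(C3)** $r_1(w^*)\ne\{1-\delta(P^*)\}\,r_0(w^*)$.

Condition (C3) says that efficacy at $w^*$ differs from overall efficacy, so that moving the boundary changes the estimand.

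To see the role of (C2), suppose that $\Omega_j=\{b<u_j(x)\}$. The boundary of $\Omega$ is then
$$
\min(u_0,u_1)=\tfrac12(u_0+u_1)-\tfrac12|u_0-u_1| .
$$
Small oscillations of one boundary cancel in an integral over $\Omega_j$. They do not cancel inside the absolute value.

For $\gamma>0$, let $\mathcal N_\gamma(P^*)$ contain the laws in $\mathcal P$ that have the same $p$, $r$, $\pi_0$ and support as $P^*$, and whose marker density is within $\gamma$ of that of $P^*$ in the norms of (A2). If $S\ge B$ under $P^*$, then $S\ge B$ throughout this neighborhood.

## 3 Estimation and inference

Three rates appear:
$$
\zeta_n=n^{-\frac{\beta}{2\beta+2}},\qquad 
\ell_n=n^{-\frac{2\beta}{4\beta+d+3}},\qquad 
R_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d+1}} .
$$
Since $d\ge2$, both $\zeta_n/\ell_n$ and $\ell_n/R_n$ tend to zero polynomially. All statements hold for sufficiently large $n$, with positive constants $c,C$ that do not depend on $n$.

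Proposition 1 gives the benchmark for a single boundary.

**Proposition 1.** *Let $\beta>d$.*

*(i) Each $\mathrm{TWCR}(a_j,s_j)$ and each $\tau_j(\Omega_j)$ has an estimator with mean absolute error at most $C\zeta_n$, uniformly over $\mathcal P$.*

*(ii) For fixed $\epsilon\in(0,t]$, the same holds for $\delta_\epsilon$, uniformly over the laws in $\mathcal P$ for which $G_\epsilon(\pi_0,\pi_1)$ is regular.*

The proposition adapts the plug-in analyses of Qiao (2021), Chen and Gao (2025) and Verdinelli and Wasserman (2026). We include it so that all comparisons are made in one model. Theorem 1 shows that double trimming behaves differently.

**Theorem 1.** *Let $\beta>1$ and $d\ge2$.*

*(i) For every contact law $P^*$ and every $\gamma>0$,*
$$
\inf_{\widehat\delta}\ \sup_{P\in\mathcal N_\gamma(P^*)}\mathbb E_P|\widehat\delta-\delta(P)|\ge cR_n .
$$

*(ii) There is an estimator with $\sup_{P\in\mathcal P}\mathbb E_P|\widehat\delta-\delta(P)|\le CR_n$.*

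*Hence $R_n$ is the minimax rate over $\mathcal P$ whenever $\mathcal P$ contains a contact law.*

Part (i) holds although $p$, $r$ and one of the two trimming sets are known. It covers every estimator of $\delta$, including the smoothed estimator of He and Zhang with any data-driven tuning or higher-order bias correction.

Theorem 2 concerns inference, including inference at the fixed law $P^*$. Fix $\alpha\in(0,1/2)$. An interval $\mathcal C$ is *honest* over a set of laws if it covers $\delta(P)$ with probability at least $1-\alpha$ under each of them. Write $|\mathcal C|$ for its length.

**Theorem 2.** *Let $d\ge2$.*

*(i) Let $\beta>1$, let $P^*$ be a contact law, and let $\gamma>0$. Every interval that is honest over $\mathcal N_\gamma(P^*)$ satisfies*
$$
\mathbb E_{P^*}|\mathcal C|\ge c\,\ell_n
\qquad\text{and}\qquad
\sup_{P\in\mathcal N_\gamma(P^*)}\mathbb E_P|\mathcal C|\ge cR_n .
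$$

*(ii) Let $\beta>d$. There is an interval, honest over $\mathcal P$, whose length never exceeds $CR_n$ and which satisfies*
$$
\sup_{P\in\mathcal P:\ \Omega_0=\Omega_1}\mathbb E_P|\mathcal C|\le C\ell_n .
$$

The first bound in (i) applies even if $P^*$ is infinitely smooth and its two trimming sets are identical. The second trimming step then removes nobody, yet it lengthens the interval by a power of $n$. The data cannot certify precisely enough that nobody is removed.

## 4 Example: controlled direct effects of equally immunogenic vaccines

Let $W$ be uniform on $\mathcal W$. In both arms, let $S=B+\Gamma$, where $\Gamma$ is an independent Gamma$(k,1)$ variable with density $f$ and $k\ge\beta+2$ is an integer. Take
$$
(a_0,a_1)=(0,1),\quad s_0=s_1=\tfrac34,\quad t=f(\tfrac14),\quad r(0,s,w)=\tfrac12,\quad r(1,s,w)=\tfrac38+\tfrac b2 .
$$
Positivity fails for $B\ge3/4$, and $\Omega_0=\Omega_1=\{b<1/2\}$. Both risks average to $1/2$ on this set, so the controlled direct effect is $\delta=0$. On the boundary, $r_1=5/8$ and $r_0=1/2$. This is therefore a contact law when $L$ is large and $\kappa$ is small.

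Here $G_\epsilon(\pi_0,\pi_1)=g_0$, so the rounded rule is regular throughout $\mathcal N_\gamma(P^*)$ for small $\gamma$. With $d=7$ and $\beta=8$, the results give the following rates on this one neighborhood.

| Task | Rate |
|---|---|
| Estimate either TWCR, or the rounded contrast | $O(n^{-4/9})$ |
| Shortest honest interval for TWCRVE, at $P^*$ | exactly of order $n^{-8/21}$ |
| Estimate TWCRVE, worst case | exactly of order $n^{-1/3}(\log n)^{-2/3}$ |

Coincidence also occurs when one vaccine shifts the marker by a constant. The simulation design of He and Zhang (2026) has $\pi(s+1\mid1,w)=\pi(s\mid0,w)$. For $(a_0,a_1)=(0,1)$, their tabulated pair $(s_0,s_1)=(7,8)$ thus gives identical trimming sets. That design includes a binary covariate, so it illustrates (C2) without belonging to $\mathcal P$.

## 5 Discussion

A causal comparison needs a common population, but the way this population is defined affects the attainable precision. Under our conditions with $\beta>d$, intersecting two trimming sets brings the covariate dimension into the rate exponent. Any fixed rounding of the corner removes it, provided the rounded boundary is regular. Harmonic trimming is therefore worth considering when two vaccines are expected to elicit similar responses.

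These bounds concern the unsmoothed estimand and do not conflict with root-$n$ inference at fixed smoothing parameters. Theorem 1 holds for all $\beta>1$, but we prove the comparison with single trimming only for $\beta>d$. Attainment of $\ell_n$ also requires the two sets to agree everywhere. Our procedures use the model constants and are designed to establish rates; we have not studied their finite-sample performance.

---

# Supplemental Materials

Constants may depend on the model and, where relevant, on $\epsilon$, $\alpha$, $P^*$ and $\gamma$. A *line* is a set $[0,1]\times\{x\}$.

## S1 Proofs of the lower bounds

### S1.1 Perturbing one boundary

In this section, unmarked quantities refer to $P^*$. Put $\delta^*=\delta(P^*)$ and $q=r_1-(1-\delta^*)r_0$, so that $\int_\Omega qp=0$. By (C2), (C3) and the implicit function theorem, $w^*$ has a neighborhood in which:

- $\Omega_0$ and $\Omega_1$ agree;
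- their boundary is a Lipschitz graph $b=u(x)$;
- $q$ has one sign and is bounded away from zero.

For small $h$, choose $N\asymp h^{-(d-1)}$ points $w_i=(u(x_i),x_i)$ whose balls of radius $h$ are disjoint and lie in this neighborhood. Let $\chi\ge0$ be smooth and supported in the unit ball, with $\chi(0)>0$. Put $\chi_i(w)=\chi\{(w-w_i)/h\}$. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$.

For $\xi\in[-1,1]^N$, define $P_\xi$ by changing only the marker density in arm $a_1$:
$$
\pi^\xi(s\mid a_1,w)=\pi(s\mid a_1,w)+\gamma_0h^\beta\,\psi\Big(\frac{s-s_1}h\Big)\sum_{i=1}^N\xi_i\chi_i(w).
$$
The perturbation integrates to zero in $s$. For small $h$, it is supported where $\pi\ge t/2$, so $\pi^\xi$ is a density with unchanged support. It leaves $\pi_0$ unchanged, because either $a_0\ne a_1$ or $h<|s_1-s_0|$.

The perturbation has Hölder norm at most $C\gamma_0$ and $C^1$ norm $O(h^{\beta-1})$. By (C1) and compactness, (A2) and (A3) persist for small fixed $\gamma_0$ and all small $h$. The next proof shows that $\tau_0(\Omega)$ changes by $O(h^\beta)$, so (A4) persists too. We may therefore fix $\gamma_0$ so that every $P_\xi$ lies in $\mathcal N_\gamma(P^*)$.

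**Lemma S1.** *Let $\nu=\min(\beta-1,1)$. There are numbers $\lambda_i\asymp h^{\beta+d-1}$ such that, uniformly in $\xi$,*
$$
\delta(P_\xi)-\delta^*=\operatorname{sign}\{q(w^*)\}\sum_{i=1}^N\lambda_i\max(-\xi_i,0)+O(h^{\beta+\nu}). \tag{S1}
$$

*Proof.* If $\xi_i\ge0$, the set $\Omega_1$ grows in ball $i$. It already agreed with $\Omega_0$ there, so the intersection does not change. If $\xi_i<0$, the intersection loses
$$
\mathcal E_i=\{w:\ 0<g_1(w)\le\gamma_0h^\beta|\xi_i|\chi_i(w)\}.
$$
Points of $\mathcal E_i$ satisfy $|x-x_i|\le h$ and $|b-u(x)|\le Ch^\beta$. Throughout that range,
$$
|g_1(b,x)|=|\partial_bg_1(w_i)|\,|b-u(x)|+O(h^{\beta+\nu}),\qquad 
\chi_i(b,x)=\chi_i(u(x),x)+O(h^{\beta-1}).
$$
The line through $x$ therefore meets $\mathcal E_i$ in a set of length
$$
\frac{\gamma_0h^\beta|\xi_i|\,\chi_i(u(x),x)}{|\partial_bg_1(w_i)|}+O(h^{\beta+\nu}).
$$
In particular, the sets $\mathcal E_i$ have total volume $O(h^\beta)$. Since $\int_\Omega qp=0$,
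$$
\delta(P_\xi)-\delta^*=\frac{\sum_{i:\xi_i<0}\int_{\mathcal E_i}qp}{\tau_0(\Omega)+O(h^\beta)} .
$$
The function $qp$ is Lipschitz, so (S1) holds with
$$
\lambda_i=\frac{\gamma_0h^\beta|q(w_i)|\,p(w_i)}{\tau_0(\Omega)\,|\partial_bg_1(w_i)|}\int\chi_i(u(x),x)\,dx .
$$
The integral has order $h^{d-1}$, because $u$ is Lipschitz and $\chi(0)>0$. ∎

To compare mixtures of these laws, we use a sample of Poisson$(2n)$ size. It contains at least $n$ observations with probability tending to one. Total variation bounds therefore transfer to sample size $n$ with an additive $o(1)$.

Write $dP_\xi/dP^*=1+\sum_i\xi_iv_i$. The $v_i$ have disjoint supports, mean zero and second moments at most $Ch^{2\beta+d+1}$. The observations in different balls form independent Poisson processes. The likelihood ratio in ball $i$ is $\mathcal L_i(\xi_i)=\prod_k\{1+\xi_iv_i(O_k)\}$, where the $O_k$ are the observations. The Poisson generating function gives
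$$
\mathbb E_{P^*}\{\mathcal L_i(y)\mathcal L_i(y')\}=\exp(I_iyy'),\qquad I_i=2n\,\mathbb E_{P^*}v_i^2\le Cnh^{2\beta+d+1}. \tag{S2}
$$

### S1.2 Proof of Theorem 1(i)

We use the following consequence of Bernstein's theorem on polynomial approximation of $|y|$ (Cai and Low, 2011, Lemma 1). For each even $D\ge2$, there are symmetric probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments through order $D$ and
$$
\int|y|\,d(\mu_1-\mu_0)\ge c/D .
$$

Take $h=(\log n/n)^{1/(2\beta+d+1)}$, so that $I_i\le C\log n$. Choose an even $D\asymp\log n$ with $D\ge6\max(\log n,\max_iI_i)$. Expand (S2) in a power series and use $k!\ge(k/3)^k$:
$$
\mathbb E_{P^*}\Big\{\int\mathcal L_i\,d(\mu_1-\mu_0)\Big\}^2\le4\sum_{k>D}\frac{I_i^k}{k!}\le4\cdot2^{-D}\le4n^{-4}.
$$
The mixtures under $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ factor over the balls. Their total variation distance is thus at most $Nn^{-2}=o(1)$.

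By symmetry, the prior means of $\sum_i\lambda_i\max(-\xi_i,0)$ differ by at least $ch^\beta/D\asymp R_n$. Its prior standard deviations are $O(h^\beta N^{-1/2})=o(R_n)$, since $d\ge2$. The remainder in (S1) is also $o(R_n)$.

Hence, with probability tending to one, $\delta(P_\xi)$ lies under the two priors in two deterministic intervals separated by $cR_n$. Given any estimator, choose the interval nearer to it. The two error probabilities of this test sum to at least $1-o(1)$. Under one prior, the estimation error is therefore at least $cR_n/2$ with probability at least $1/2-o(1)$. ∎

### S1.3 Proof of Theorem 2(i)

Under each mixture of Section S1.2, an honest $\mathcal C$ meets the corresponding deterministic interval with probability at least $1-\alpha-o(1)$. The mixtures are $o(1)$ apart in total variation. Under either one, $\mathcal C$ thus meets both intervals with probability at least $1-2\alpha-o(1)$. This proves the second bound.

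For the first bound, let the $\xi_i$ be independent uniform signs and take $h=c_1n^{-2/(4\beta+d+3)}$. By (S2), the mixture likelihood ratio has second moment
$$
\prod_i\cosh I_i\le\exp\Big(\tfrac12\sum_iI_i^2\Big)\le\exp(Cn^2h^{4\beta+d+3}).
$$
Choose $c_1$ so small that the mixture is within $(1-2\alpha)/2$ of the sampling law under $P^*$ in total variation.

By (S1), $|\delta(P_\xi)-\delta^*|\ge ch^\beta$ with prior probability tending to one. Under the mixture, $\mathcal C$ therefore contains a point at least $ch^\beta$ from $\delta^*$ with probability at least $1-\alpha-o(1)$. Under $P^*$, it contains both such a point and $\delta^*$ with probability at least $(1-2\alpha)/2-o(1)$. Finally, $h^\beta\asymp\ell_n$. ∎

## S2 Sample splitting and nuisance estimation

Half of the observations form an *evaluation sample*. From the other half we take successive *training samples*. Their sizes are independent Poisson variables whose means sum to at most $n/4$. The data run out with probability at most $\exp(-cn)$, and we then return zero.

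Before taking any ratio, we clip its numerator to $[0,1]$ and its denominator to $[\kappa,1]$. The ratio is then bounded and Lipschitz. It suffices to estimate its two terms, and events of probability $O(n^{-2})$ are negligible. In particular, we may treat the training samples as independent Poisson processes.

We use two elementary facts. First, let $g$ be regular with bounded gradient. On each line, every component of $\{|g|\le\kappa\}$ is an interval that $g$ maps monotonically onto $[-\kappa,\kappa]$. There are at most $C$ such *crossing intervals*, and each contains one root. A change of variables gives, for $F\ge0$ and $0<y\le\kappa$,
$$
\int_{\{b:\,|g(b,x)|\le y\}}F\{g(b,x)/y\}\,db\le Cy\int_{-1}^1F(z)\,dz. \tag{S3}
$$

Second, let $F$ be a random field with variance at most $V$ on a nonrandom set $\mathcal E$. Suppose that $F(w)$ and $F(w')$ are independent when $\|w-w'\|_\infty>4h$. Integrating its covariance gives
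$$
\operatorname{Var}\int_{\mathcal E}Fp\le CVh^d,\qquad 
\operatorname{Var}\int_{\mathcal E}Fp\le CVy^2h^{d-1}, \tag{S4}
$$
where the second bound requires that every line meet $\mathcal E$ in length at most $y$.

**Lemma S2.** *Consider a training sample of mean size $m\le n$. Let $h\to0$, with $1/h$ an integer and $\sigma^{-2}:=mh^{d+1}$ at least a fixed positive power of $n$. For $f\in\{\pi_j,r_j\}$, there is an estimator $\widehat f$ with the following properties, uniformly over $\mathcal P$.*

*(a) $|\widehat f|\le C$, and $\widehat f(w)$ uses only observations with $\|W-w\|_\infty\le2h$.*

*(b) $|\mathbb E\widehat f(w)-f(w)|\le Ch^\beta$ and $\mathbb E\{\widehat f(w)-f(w)\}^2\le C(h^{2\beta}+\sigma^2)$. For $f=r_j$, this is asserted only where $\pi_j(w)\ge t/4$.*

*(c) Put $\eta=h^\beta+\sigma\sqrt{\log n}$. With probability $1-O(n^{-2})$, the error $\widehat\pi_j-\pi_j$ has supremum norm at most $C\eta$ and Lipschitz constant at most $C\eta/h$.*

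*Proof.* For each node $v\in h\mathbb Z^d\cap\mathcal W$, use the observations with $A=a_j$ and $\|W-v\|_\infty\le h$.

For $\pi_j$, regress $h^{-1}K\{(S-s_j)/h\}$ by least squares on polynomials of degree at most $\underline\beta$ in $(W-v)/h$. Here $K$ is bounded, is supported in $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,\underline\beta$. This response has conditional mean $\pi_j(W)+O(h^\beta)$. Its absolute value and conditional variance are at most $C/h$.

For $r_j$, also require $|S-s_j|\le h$. Regress $Y$ on polynomials of the same degree in $(S-s_j,W-v)/h$, and evaluate at $S=s_j$.

Replace a fit by zero if its Gram matrix is singular or a coefficient exceeds a sufficiently large constant in absolute value. Combine the fits using the multilinear hat functions of the grid, which form a partition of unity. This gives (a).

On each box relevant to (b), the design density is bounded above and away from zero. Except with probability $C\exp(-c/\sigma^2)$, the number of points is within a factor of two of its mean, and the normalized Gram matrix has eigenvalues in $[c,C]$. Given such a design, each coefficient is the sum of:

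- the corresponding rescaled Taylor coefficient;
- a term of size $O(h^\beta)$;
- independent centered terms, each bounded by $C\sigma^2$, with total variance at most $C\sigma^2$.

By Bernstein's inequality, the fit is replaced by zero with probability at most $C\exp(-c/\sigma^2)$. This is smaller than every power of $1/n$, and (b) follows.

Bernstein's inequality and a union bound over the $O(n)$ nodes bound all coefficient errors for $\pi_j$ by $C\eta$, with probability $1-O(n^{-2})$. On each box, the Taylor remainder is $O(h^\beta)$ and its gradient is $O(h^{\beta-1})$. The hat functions have bounded overlap and Lipschitz constant $C/h$. This proves (c). ∎

**Lemma S3.** *Let $\beta>2$ and $\eta=o(h)$. Let $G$ have bounded first and second derivatives, and suppose that $g=G(\pi_0,\pi_1)$ is regular. Put $\widehat g=G(\widehat\pi_0,\widehat\pi_1)$ and $e=\widehat g-g$. Then*
$$
|\mathbb Ee(w)|\le C(h^\beta+\sigma^2),\qquad \mathbb Ee(w)^2\le C(h^{2\beta}+\sigma^2).
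$$
*On the event in Lemma S2(c), $\widehat g$ has the sign of $g$ outside the crossing intervals. In a crossing interval with root $u$, it is strictly monotone and has one root $\widehat u$, with*
$$
\widehat u-u=-\frac{e(u,x)}{\partial_bg(u,x)}+O(\eta^2/h)=O(\eta). \tag{S5}
$$

*Proof.* The moment bounds follow from Lemma S2(b) and a Taylor expansion of $G$. On the stated event, the chain rule shows that $e$ is bounded by $C\eta$ and has Lipschitz constant $C\eta/h=o(1)$. Regularity gives the claims about signs and roots, and $|\widehat u-u|\le C\eta$. Since $g$ has bounded second derivatives,
$$
0=\widehat g(\widehat u,x)=\partial_bg(u,x)(\widehat u-u)+O(\eta^2)+e(u,x)+O(\eta^2/h).
$$
Rearranging gives (S5). ∎

## S3 Proofs of the upper bounds

### S3.1 Proof of Proposition 1

Every required integral has the form $\int_{\{g>0\}}fp$, with $g$ as in Lemma S3. Either $f=1$, or $f=r_j$ and $\pi_j\ge t/2$ on $\{g\ge0\}$.

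Take $h\asymp n^{-1/(2\beta+2)}$ and $m\asymp n$. Then $\sigma^2\asymp h^{2\beta+1-d}$. Because $\beta>d$,
$$
\eta^2/h\asymp h^{2\beta-d}\log n=o(h^\beta).
$$
This also gives $\eta=o(h)$ and $\sigma^2=o(h^\beta)$.

Construct $\widehat g$ and $\widehat f$ from separate training samples, with $\widehat f=1$ if $f=1$. Average $1\{\widehat g>0\}\widehat f$ over the evaluation sample. The averaging contributes mean absolute error $O(n^{-1/2})$.

Condition on a $\widehat g$ for which the event in Lemma S2(c) holds. Every point of $\{\widehat g>0\}$ is within $C\eta$ of $\{g\ge0\}$, so Lemma S2(b) applies there. By (S4), $\int_{\{\widehat g>0\}}(\widehat f-f)p$ has conditional mean $O(h^\beta)$ and variance $O(h^d\sigma^2)=O(h^{2\beta})$.

On the same event, (S5) and the Lipschitz continuity of $fp$ give
$$
\int_{\{\widehat g>0\}}fp-\int_{\{g>0\}}fp=\int\sum_{u:\,g(u,x)=0}\frac{f\,p\,e}{|\partial_bg|}(u,x)\,dx+O(\eta^2/h).
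$$
The integral on the right has unconditional mean $O(h^\beta)$. Its integrand is independent at values of $x$ more than $4h$ apart, so its variance is $O(h^{d-1}\sigma^2)=O(h^{2\beta})$. The total mean absolute error is $O(h^\beta)=O(\zeta_n)$. ∎

### S3.2 Proof of Theorem 1(ii)

Take $h\asymp(\log n/n)^{1/(2\beta+d+1)}$ with $1/h$ an integer. Let $D=\lfloor c_2\log n\rfloor$, where $c_2\in(0,1)$ is chosen in Step III. Use two training samples of mean size $n/16$ and $2D$ of mean size $n/(16D)$.

**Step I (locating the boundaries).** The first sample gives pilots $\widetilde g_j$ with $\|\widetilde g_j-g_j\|_\infty\le\Lambda:=C_1h^\beta$, except with probability $O(n^{-2})$. Condition on such pilots from now on.

Outside the band $\mathcal B_j=\{|\widetilde g_j|\le\Lambda\}$, set $\widehat\omega_j=1\{\widetilde g_j>0\}$. This equals $1\{g_j>0\}$. Inside the band, $z=g_j/(2\Lambda)$ lies in $[-1,1]$. By (S3), every line meets the band in length $O(h^\beta)$.

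**Step II (approximating the indicator).** There is a polynomial $T(z)=\sum_{k=0}^D\theta_kz^k$ with
$$
0\le T\le1\text{ on }[-1,1],\qquad \int_{-1}^1|T(z)-1\{z>0\}|\,dz\le C/D,\qquad \sum_k|\theta_k|\le3^{D+1}. \tag{S6}
$$
To construct it, use the Jackson kernel. This is an even nonnegative trigonometric polynomial of degree at most $D$, with integral one and first absolute moment $O(1/D)$ on $[-\pi,\pi]$ (DeVore and Lorentz, 1993, Chapter 7). Its convolution with $1\{\cos\varphi>0\}$ has the form $T(\cos\varphi)$ and gives the first two properties. For the third, the Chebyshev coefficients of $T$ are at most $2$ in absolute value, and the absolute monomial coefficients of the $k$th Chebyshev polynomial sum to at most $3^k$.

**Step III (estimating the polynomial).** Fix $j$ and $w\in\mathcal B_j$, and assign $D$ of the small samples to $j$. Let $J=C_2D$, where $C_2$ is an integer constant. For $l=1,\dots,D$ and $i=0,\dots,J$, let $\widehat\pi_{l,i}$ estimate $\pi_j(w)$ from sample $l$ at bandwidth $2^{-i}h$. Define
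$$
U_{l,0}=\frac{\widehat\pi_{l,0}-t}{2\Lambda},\qquad U_{l,i}=\frac{\widehat\pi_{l,i}-\widehat\pi_{l,i-1}}{2\Lambda}\quad(i\ge1),
$$
and
$$
\widehat\omega_j(w)=\theta_0+\sum_{k=1}^D\theta_k\sum_{\substack{i_1,\dots,i_k\ge0\\ i_1+\dots+i_k\le J}}\ \prod_{l=1}^kU_{l,i_l}. \tag{S7}
$$

The mean $z_i=\mathbb EU_{l,i}$ does not depend on $l$. Put $z_{J+1}=z-\sum_{i\le J}z_i$. Since $D\le\log n$, each small sample has $mh^{d+1}\ge ch^{-2\beta}$. Lemma S2(b), whose sample size condition we check below, gives
$$
|z_i|\le C2^{-i\beta}\le C2^{-i}\quad(i\le J+1),\qquad (\mathbb EU_{l,i}^2)^{1/2}\le C2^{i(d+1)/2}\quad(i\le J).
$$
These constants do not depend on $c_2$ or $C_2$.

The factors in each product in (S7) are independent. Expanding $z^k=(z_0+\dots+z_{J+1})^k$, the terms missing from the mean of the inner sum have total absolute value
$$
\sum_{i_1+\dots+i_k>J}\prod_l|z_{i_l}|\le2^{-J/2}\Big(\sum_i2^{i/2}|z_i|\Big)^k\le2^{-J/2}C^k .
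$$
By (S6), we can fix $C_2$ large enough that
$$
|\mathbb E\widehat\omega_j(w)-T(z)|\le2^{-D}. \tag{S8}
$$

The inner sum in (S7) has $\binom{J+k}k\le2^{J+k}$ terms. Each has root mean square at most $C^k2^{J(d+1)/2}$. Therefore $\mathbb E\widehat\omega_j(w)^2\le\exp(C_3D)$, with $C_3$ independent of $c_2$.

Now choose $c_2$ so small that
$$
\exp(2C_3D)\le h^{-1/2},\qquad 2^{J(d+1)}\le h^{-\beta}. \tag{S9}
$$
The second inequality gives $m(2^{-J}h)^{d+1}\ge ch^{-\beta}$. Thus Lemma S2 applies at every bandwidth used.

**Step IV (combining the estimates).** Construct $\widehat r_0,\widehat r_1$ from the remaining sample, with bandwidth of order $h/\log n$. Where Lemma S2(b) applies, their bias is $O(R_n)$ and their variance is $O\{h^{2\beta}(\log n)^d\}$. Estimate $\tau_j(\Omega)$ by the evaluation-sample average of
$$
F_j=\widehat\omega_0\,\widehat\omega_1\,\widehat r_j .
$$
The three factors are independent. The product vanishes unless $\min(\pi_0,\pi_1)\ge t-2\Lambda$, so Lemma S2(b) applies wherever it is needed.

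By (S3), (S6) and (S8), we have $|\mathbb E\widehat\omega_j|\le2$ and
$$
\int|\mathbb E\widehat\omega_j-1_{\Omega_j}|\le Ch^\beta(D^{-1}+2^{-D})\le CR_n .
$$
Hence $|\mathbb E\int F_jp-\tau_j(\Omega)|\le CR_n$.

On $\mathcal B_0\cup\mathcal B_1$, (S9) gives $\mathbb EF_j^2\le Ch^{-1/2}$. Elsewhere, $F_j=1_\Omega\widehat r_j$. Apply the second bound of (S4) on the bands and the first bound off them:
$$
\operatorname{Var}\int F_jp\le Ch^{2\beta}h^{d-1}h^{-1/2}+Ch^{2\beta+d}(\log n)^d=o(R_n^2).
$$
The last step uses $d\ge2$. Finally, $\mathbb E\int F_j^2p\le C(1+h^{\beta-1/2})\le C$, so the evaluation sample contributes error $O(n^{-1/2})=o(R_n)$. Both $\tau_j(\Omega)$, and hence $\delta$, are estimated with mean absolute error $O(R_n)$. ∎

### S3.3 Proof of Theorem 2(ii)

We intersect two intervals. The estimators involved may reuse the data, since we combine them only through union bounds.

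The first interval is $\mathcal C_1=[\widehat\delta-CR_n,\widehat\delta+CR_n]$, with $\widehat\delta$ from Theorem 1(ii). For large $C$, Markov's inequality bounds its noncoverage probability by $\alpha/4$.

The second is centered at $\check\delta=1-\check\tau_1/\check\tau_0$, where $\check\tau_j$ is the clipped estimator of $\tau_j(\Omega_j)$ from Proposition 1. With probability at least $1-\alpha/4$,
$$
|\check\delta-\delta|\le C\{\zeta_n+\operatorname{vol}(\Omega_0\triangle\Omega_1)\}. \tag{S10}
$$
It remains to bound this volume from the data.

**Step I (distance between the boundaries).** Say that two functions *match* if, on every line, they have the same finite number of roots and the same sign at $b=0$. If $g_0$ and $g_1$ match, let $\Delta(x)$ be the vector of differences between their ordered roots, padded with zeros. Put $Q=\|\Delta\|^2$, where norms and inner products are those of $L_2(dx)$.

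The sign of $g_j$ changes at each root. Almost every point of $\Omega_0\triangle\Omega_1$ therefore lies between a pair of corresponding roots, and
$$
\operatorname{vol}(\Omega_0\triangle\Omega_1)\le CQ^{1/2}. \tag{S11}
$$

**Step II (estimating the distance).** Take $h\asymp n^{-2/(4\beta+d+3)}$ and two training samples of mean size $n/8$. Then $h^\beta\asymp\ell_n$ and $\sigma^2\asymp h^{2\beta-(d-1)/2}$. Since $\beta>d$,
$$
\sigma^4h^{d-1}\asymp\ell_n^4,\qquad \eta^2/h=o(\ell_n),\qquad \eta^3/h\asymp h^{3\beta-(3d+1)/4}(\log n)^{3/2}=o(\ell_n^2). \tag{S12}
$$
In particular, $\eta=o(h)$.

Estimate $(g_0,g_1)$ from each sample. Let $\mathcal G$ be the event that Lemma S2(c) holds for all four estimates. On $\mathcal G$, Lemma S3 shows that each estimated pair matches if and only if the true pair does. When both estimated pairs match, form their root differences $\widehat\Delta,\widehat\Delta'$ and set $\widehat Q=\langle\widehat\Delta,\widehat\Delta'\rangle$.

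Suppose that the true pair matches. By (S5), on $\mathcal G$,
$$
\widehat\Delta=\Delta+Z+O(\eta^2/h),\qquad \widehat\Delta'=\Delta+Z'+O(\eta^2/h).
$$
Here $Z$ collects the differences of the linear terms in (S5), and $Z'$ is an independent copy. Both are $O(\eta)$ on $\mathcal G$.

Unconditionally, $|\mathbb EZ(x)|\le C\ell_n$ and $\mathbb E|Z(x)|^2\le C\sigma^2$. Values of $Z$ more than $4h$ apart are independent. Its covariance operator $\Sigma$ thus has trace at most $C\sigma^2$ and operator norm at most $C\sigma^2h^{d-1}\le C\ell_n^2$.

Put $\overline\Delta=\Delta+\mathbb EZ$. The variable $\langle\Delta+Z,\Delta+Z'\rangle$ has mean $\|\overline\Delta\|^2=Q+O(\ell_nQ^{1/2}+\ell_n^2)$ and variance
$$
2\langle\overline\Delta,\Sigma\overline\Delta\rangle+\operatorname{tr}\Sigma^2\le C(\ell_n^2Q+\ell_n^4).
$$
On $\mathcal G$, it differs from $\widehat Q$ by at most $C(Q^{1/2}+\eta)\eta^2/h$. Together with (S12), this gives
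$$
\mathbb E\{|\widehat Q-Q|\,1_{\mathcal G}\}\le C(\ell_nQ^{1/2}+\ell_n^2). \tag{S13}
$$
Apply Markov's inequality and solve the resulting quadratic inequality in $Q^{1/2}$. With probability at least $1-\alpha/4-O(n^{-2})$,
$$
Q^{1/2}\le C(|\widehat Q|^{1/2}+\ell_n). \tag{S14}
$$

**Step III (the interval).** If both estimated pairs match, let $\mathcal C_2$ have center $\check\delta$ and radius $C(|\widehat Q|^{1/2}+\ell_n)$, with $C$ large. Otherwise let $\mathcal C_2=\mathbb R$. Put $\mathcal C=\mathcal C_1\cap\mathcal C_2$, whose length never exceeds $CR_n$.

If the true pair does not match, then $\mathcal C_2=\mathbb R$ on $\mathcal G$. If it matches, use (S10), (S11), (S14) and $\zeta_n\le\ell_n$. In either case, $\mathcal C$ fails to cover with probability at most $3\alpha/4+O(n^{-2})\le\alpha$, uniformly over $\mathcal P$.

Finally, if $\Omega_0=\Omega_1$, the true pair matches and $Q=0$. By (S13) and Jensen's inequality,
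$$
\mathbb E|\mathcal C|\le C\ell_n+C\{\mathbb E(|\widehat Q|\,1_{\mathcal G})\}^{1/2}+O(R_nn^{-2})\le C\ell_n .
$$
This completes the proof. ∎
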